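# The Optimal Accuracy of Asymptotic Simulations of Hybrid Inclusions with Noisy Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds, valid for simulators with unlimited memory, are proved for hybrid inclusions whose flow and jump sets depend on a noisy signal. The state space is compact. The signal is unchanged by jumps and is an $L$-Lipschitz function of a $d$-dimensional output with at most unit speed. One sample, with Gaussian noise of variance $\sigma^2$, is taken per step of size $h_k=k^{-b}$, $0<b<1$. If $b(d+2)>3$, then among simulators that sample at the current state and perturb it negligibly, the optimal worst-case almost sure error in the signal is asymptotically $((6-4b)L\sigma^2h_k\log k)^{1/3}$. Two-timescale simulators come arbitrarily close to this constant, and the tracker of Crisafulli and Teel, suitably tuned, is within a factor $(9/8)^{1/3}$. The sharp constant is also found for guards that are crossed transversally. For $d\ge2$ and $b(d+2)>1$, sampling at arbitrary points improves on the cube-root order exactly when $b(d+2)\le3$. A finite-horizon cube-root lower bound is given for the hybrid heavy ball algorithm.

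## I. Introduction

This work determines how far the two-timescale simulation scheme of Crisafulli and Teel [1] can be improved. Building on the asymptotic simulations of [2], they handle a guard that depends on a noisy quantity by tracking that quantity with a fast state. They prove that the slow iterates asymptotically simulate the noise-free system, but give no rate. In a Gaussian sampling model we find the optimal worst-case rate and its constant. Under the hypotheses of Theorem 2, no use of memory, nonlinear filtering or further timescales can lower the error bound of the tuned tracker by as much as four percent.

Earlier lower bounds for two-timescale stochastic approximation [3] concern particular recursions. The mean square rate $k^{-2/3}$ was obtained for nonlinear problems in [4], and [5], [6] show that the standard recursion can miss the rate $k^{-1}$. The obstruction in [6] is a bias, which that paper removes with an intermediate timescale. The obstruction here is a lack of information. It forces errors of order $(h_k\log k)^{1/3}$, whereas noise added to a vector field accumulates only $O((h_k\log k)^{1/2})$ per unit of time (see [7, Sec. 4]).

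The closest statistical results are the on-line tracking rates of [8], the sup-norm rates of [9], and the exact sup-norm constants of [10], [11]. Our upper bounds adapt these ideas. Our lower bounds borrow cones with random signs from [10] and the use of infinitely many scales from [12, Ch. 3]. That adaptive sampling does not improve rates on Hölder classes was shown in [13].

These results do not yield a lower bound for simulation. The signal is a fixed function on a compact set, so it can be learned over time, and it is needed only along a path that the simulator itself produces. A simulator may also use vanishing perturbations to close this path into a short cycle, and then learn the signal only there. We prevent this with an adding machine, whose chains return slowly (compare [14]).

The simulators are defined in Section III and the main results are stated in Section IV. Section V treats the hybrid heavy ball algorithm of [15] with the finite-sum noise used in [1]. The proofs of the theorems are in the Appendix.

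*Notation:* $|\cdot|$ is the Euclidean norm and $t_+:=\max\{t,0\}$. The restriction of a set-valued mapping $F$ to a set $C$ is $F_C$. Throughout, $L,\sigma>0$ and $b\in(0,1)$ are fixed, $h_k:=k^{-b}$, and $\tau_k:=h_1+\dots+h_k$.

## II. Hybrid Inclusions with Noisy Guards

Let $P:\mathbb R^{n_s}\to\mathbb R^d$ be linear. For $\theta:\mathbb R^d\to\mathbb R^m$, let $\mathcal H_\theta$ be the hybrid inclusion
$$
\begin{aligned}
(x,\theta(Px))&\in C &\quad \dot x&\in F(x,\theta(Px))\\
(x,\theta(Px))&\in D &\quad x^+&\in G(x,\theta(Px)).
\end{aligned}
$$
The data $(C,F,D,G,P)$, called the *system*, are known, and $\theta$ is unknown.

**Assumption 1.** There is a nonempty compact set $X\subset\mathbb R^{n_s}$ such that:

- $C$ and $D$ are closed, and $C\cup D=X\times\mathbb R^m$.
- $F$ and $G$ are outer semicontinuous and locally bounded. On $C$, $F$ has nonempty convex values. On $D$, $G$ has nonempty values contained in $X$.
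- If $(x,\xi,f)\in\operatorname{graph}(F_C)$, then $|Pf|\le1$ and $x+hf\in X$ for all $h\in[0,1]$.
- For no $\xi$ is there an infinite sequence in $X$ with $(x_j,\xi)\notin C$ and $x_{j+1}\in G(x_j,\xi)$.

The first two items contain the hybrid basic conditions [16, Assumption 6.5]. The others normalize the speed and ensure that Euler simulations can always take another flow step.

A *signal* is an $L$-Lipschitz function $\theta$ such that $\theta(Pg)=\theta(Px)$ whenever $(x,\xi,g)\in\operatorname{graph}(G_D)$. The gradient in [1, Sec. V] is unchanged by jumps in the same way.

**Definition 1.** Let $0<\ell<L$ and $m=1$, and let the system depend on $\xi$ only through its sign. A signal is *$\ell$-transversal* if, for some $\theta^*>0$, the set $\{q\in PX:|\theta(q)|\le\theta^*\}$ is the union of disjoint compact sets $U_+,U_-$ such that
$$\pm\big(\theta(Px+hPf)-\theta(Px)\big)\ge\ell h$$
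whenever $Px\in U_\pm$, $(x,\xi,f)\in\operatorname{graph}(F_C)$ and $0\le h\le\theta^*$.

## III. Accuracy of Asymptotic Simulations

### A. Simulators

As in [1], [2], a hybrid sequence $\phi(k,j)$ is indexed by the number $k$ of flow steps and the number $j$ of jumps. All sequences here have infinitely many flow steps. The flow step from index $k$ to index $k+1$ goes from a point $x_k$ to a point $x_k'$.

**Definition 2.** A *simulator* generates a hybrid sequence $\phi$ as follows. At index $k$ it makes finitely many jumps, arriving at $x_k$, and selects a query point $u_k\in\mathbb R^d$. It observes
$$Y_{k+1}=\theta(u_k)+\sigma W_{k+1},$$
where the $W_k$ are independent standard Gaussian vectors, and then selects $x_k'$. Each choice is an arbitrary measurable function of the observations so far and of an independent random seed. The simulator is *on-path* if $u_k=Px_k$ for all $k$.

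Let $\mathcal F_k$ be generated by the seed and $Y_1,\dots,Y_k$.

### B. Accuracy

The next definition attaches rates to the model-free conditions of [1], [2]. The deterministic nonnegative sequences $e$ and $r$ bound the errors in the state and in the signal.

**Definition 3.** The sequence $\phi$ has *accuracy $(e,r)$ from index $k_0$* if every flow step and every jump starting at $(k,j)$, $k\ge k_0$, can be assigned a *witness* $(x,\xi,w)$, in $\operatorname{graph}(F_C)$ or $\operatorname{graph}(G_D)$ respectively, so that:

1. $|x-\phi(k,j)|\le e_k$ and $|\xi-\theta(Px)|\le r_k$.
2. If $k_0\le n\le k$ and $\tau_k-\tau_n\le1$, then the witnesses of the flow steps satisfy
$$\Big|\sum_{i=n}^{k-1}(x_i'-x_i-h_{i+1}w_i)\Big|\le e_n,$$
and the sum of $|x-\phi(i,j)|+|w-\phi(i,j+1)|$ over the jumps with $n\le i\le k$ is at most $e_n$.

It has *accuracy $(e,r)$* if this holds for some $k_0$, which may depend on the sample path.

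If $e_k,r_k\to0$, such a sequence is an asymptotic simulation of $\mathcal H_\theta$. Unlike [1], we sum the jump errors, since otherwise a burst of jumps could move the state a long way at no cost.

Any $\mathcal F_k$-measurable estimates $\xi_k$ define a *plug-in simulator*, started in $X$. It jumps by a Borel selection of $G(\cdot,\xi_k)$ until $(x,\xi_k)\in C$, and then takes an Euler step along a Borel selection of $F(\cdot,\xi_k)$. It has accuracy $(0,r)$ whenever $|\xi_k-\theta(Px_k)|\le r_k$ for all large $k$.

## IV. Optimality of Two-Timescale Simulations

We treat two cases in parallel: (a) general signals, and (b) $\ell$-transversal signals. Set
$$
(L',\mu):=\begin{cases}(L,\;1-2b/3)&\text{in case (a)},\\ ((L-\ell)/2,\;1-b)&\text{in case (b)},\end{cases}
\qquad
\lambda_k:=(6\mu L'\sigma^2h_k\log k)^{1/3}.
$$
Thus $\lambda_k$ equals, respectively,
$$\rho_k:=\big((6-4b)L\sigma^2h_k\log k\big)^{1/3},\qquad \rho_k^{\rm tr}:=\big(3(1-b)(L-\ell)\sigma^2h_k\log k\big)^{1/3}.$$

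### A. Two-Timescale Simulators

Given real weights $v=(v_1,\dots,v_N)$ with sum $1$, define
$$\psi(t):=\sum_{i=1}^Nv_ie^{-it},\quad A:=\int_0^\infty|\psi|,\quad V:=\int_0^\infty\dot\psi^2,\quad \kappa(v):=\big(\tfrac94AV\big)^{1/3}.$$
Take $h_{f,1}:=1$ and, for $k\ge2$, the fast step sizes $h_{f,k}:=h_k/\varepsilon_k$, where $\varepsilon_k:=\kappa(v)\lambda_k/(3L'A)$. These satisfy the step size conditions of [1]. Query on-path, and let
$$\xi^i_{k+1}=\xi^i_k+i\,h_{f,k+1}(Y_{k+1}-\xi_k^i),\qquad \xi_k:=\sum_{i=1}^Nv_i\xi_k^i.\tag{1}$$
For $N=1$, this is the tracker of [1, Sec. V].

In case (a), plug in $\xi_k$. In case (b), correct for the known part of the lag by plugging in
$$\xi_k+\varsigma_k\,\frac{L+\ell}{2}\,\varepsilon_k\int_0^\infty\psi.\tag{2}$$
Here $\varsigma_k:=-\operatorname{sign}\xi_t$ for the last $t\in\{2,\dots,k\}$ with $|\xi_t|\ge\sqrt{\lambda_t}$. If there is no such $t$, no correction is made.

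**Theorem 1.** *Let Assumption 1 hold and let $c>\kappa(v)$.*

*(a) For every signal, the simulator of case (a) almost surely has accuracy $(0,c\rho)$.*

*(b) For every $\ell$-transversal signal, the simulator of case (b) almost surely has accuracy $(0,c\rho^{\rm tr})$.*

*Moreover, $\kappa=(9/8)^{1/3}$ for $N=1$, and $\inf_{N,v}\kappa(v)=1$.*

### B. Test Systems

Let $d\ge2$, $\delta_0=1$ and $0<\delta_\nu\le\delta_{\nu-1}/10$. The scales $\delta_\nu$ are chosen in the proofs.

The cube of level $0$ is $[0,1]^{d-1}$. Inside each cube of level $\nu-1$, place $\lfloor\delta_{\nu-1}/(3\delta_\nu)\rfloor^{d-1}$ disjoint open cubes $\tilde Q$ of side $3\delta_\nu$. The concentric closed cubes $Q$ of side $\delta_\nu$ are the cubes of level $\nu$. Let $B_\nu$ be their total number, and let $Z$ be the set of points that lie in a cube of every level.

Numbering the children of each cube identifies $Z$ with a space of digit sequences. Let $\Gamma:Z\to Z$ add one to the first digit, with carry. This map is continuous, and it permutes the sets $Z\cap Q$ of each level in a single cycle.

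Take $x=(s,z,a)\in X:=[0,2]\times Z\times\{-1,1\}$, $Px:=(s,z)$, $m=1$ and $F:=(1,0,0)$. Let $\mathcal M:=\{-1,1\}$ in case (a) and $\mathcal M:=\{-1\}$ in case (b). Within $X\times\mathbb R$, set
$$
\begin{aligned}
C&:=\{s\le1\}\cap\{a\notin\mathcal M\text{ or }a\xi\ge0\},\\
D&:=\{s\ge1\}\cup\{a\in\mathcal M\text{ and }a\xi\le0\}.
\end{aligned}
$$
The set $G(x)$ consists of the *wrap* $(0,\Gamma z,-1)$, if $s\ge1$, and the *flip* $(s,z,-a)$, if $s\le1$ and $a\in\mathcal M$. Assumption 1 holds. In case (a), the mode $a$ is a relay that follows the sign of the signal. In case (b), it is a latch that fires at most once between wraps.

Fix nested cubes $Q_0^*\supset Q_1^*\supset\cdots$, one of each level. Call the children of $Q_{\nu-1}^*$ other than $Q_\nu^*$ *marked*. Every $B_{\nu-1}$-th cube in the cycle of level $\nu$ lies in $Q^*_{\nu-1}$, so
$$\text{any $n\le B_\nu$ consecutive cubes of level $\nu$ include at least $n/B_{\nu-1}-2$ marked ones.}\tag{3}$$

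Let $\Sigma_\nu:=[\frac14,\frac34]\cap3\delta_\nu\mathbb Z$ in case (a), and $\Sigma_\nu:=\{\frac12\}$ in case (b). The *boxes* over a marked cube $Q$ of level $\nu$ are
$$R=(s_R-\delta_\nu,s_R+\delta_\nu)\times\tilde Q,\qquad s_R\in\Sigma_\nu.$$
The boxes of all levels are pairwise disjoint. Put $g_R:=L'\operatorname{dist}(\cdot,\mathbb R^d\setminus R)$. Then
$$g_R(s,z)\le L'(\delta_\nu-|s-s_R|)_+,\quad\text{with equality if }z\in Q.\tag{4}$$

With independent uniform signs $\alpha_R$, define the random signal
$$\theta:=\theta^\circ+\sum_R\alpha_Rg_R.\tag{5}$$
Here $\theta^\circ:=0$ in case (a), and $\theta^\circ(s,z):=\frac{L+\ell}2\max\{-\frac18,\frac18-|s-\frac58|\}$ in case (b).

Because the boxes are disjoint, the sum is $L'$-Lipschitz, so $\theta$ is $L$-Lipschitz. It takes a single value on $\{s=0\}\cup\{s\ge1\}$, so jumps preserve it. In case (b), its slope in $s$ is at least $\ell$ on $[\frac38,\frac58]$ and at most $-\ell$ on $[\frac58,\frac78]$, and it is a negative constant elsewhere. It is therefore $\ell$-transversal.

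### C. Lower Bounds

The main result is that the constants approached in Theorem 1 cannot be beaten. Probabilities now include the random signs.

**Theorem 2.** *Let $b(d+2)>3$ and $e_k=o(\rho_k)$. In each of the cases (a) and (b), the scales $\delta_\nu$ can be chosen so that the following holds for the test system and the signal (5). For every on-path simulator, almost surely there is no $c<1$ for which $\phi$ has accuracy $(e,c\lambda)$.*

By Fubini's theorem, each on-path simulator fails with probability one for some fixed signal. Together with Theorem 1, this gives the following.

**Corollary 1.** *Let $b(d+2)>3$ and $e_k=o(\rho_k)$. Consider the numbers $c$ such that every system satisfying Assumption 1 has an on-path simulator that, for each signal, almost surely has accuracy $(e,c\rho)$. Their infimum is $1$. The same holds for $\ell$-transversal signals, with $\rho^{\rm tr}$ in place of $\rho$.*

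Since $(8/9)^{1/3}>0.96$, the bound for $N=1$ cannot be lowered by as much as four percent.

The next result allows arbitrary query points, and state errors as large as the signal errors.

**Theorem 3.** *Let $d\ge2$, $b(d+2)>1$, and*
$$\varrho_k:=\min\big\{\rho_k,\ (k^{-1}\log k)^{1/(d+2)}\big\}.$$
*Every system satisfying Assumption 1 has a simulator and a constant $c$ such that, for each signal, $\phi$ almost surely has accuracy $(0,c\varrho)$. Conversely, if $r_k=o(\varrho_k)$, then the scales in case (a) can be chosen so that, for the signal (5), every simulator almost surely fails to have accuracy $(r,r)$.*

In this range, the tracker of [1] therefore has a bound of optimal order among all simulators exactly when $b(d+2)>3$. For $d\ge4$, this includes every $b\in(\frac12,1)$.

**Remark 1.** These are worst-case statements, and the test systems depend on $e$ or $r$. We do not claim that $(9/8)^{1/3}$ is the best constant for $N=1$. We also do not determine the on-path optimum when $b(d+2)\le3$, or the optimum for transversal signals with arbitrary queries.

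## V. Example: Stochastic Hybrid Optimization

The cube root also arises for the optimization algorithm considered in [1]. The gradient of a fixed finite sum can be evaluated exactly at a bounded cost. We therefore use a finite horizon, a constant step size $h$, and a sum with many terms.

### A. Hybrid Heavy Ball Algorithm

Take the system of [1, Sec. V-A] in one dimension, with unit damping and unit dwell time. It flows by
$$\dot q=p,\qquad \dot p=-p-\Psi'(q),\qquad\dot\tau=\min\{1,2-\tau\}$$
when $\tau\le1$ or $\Psi'(q)p\le0$. It jumps to $(q,0,0)$ when $\tau\ge1$ and $\Psi'(q)p\ge0$. Let $q(t)$ be the position along a maximal solution from $(-1,0,0)$.

### B. A Lower Bound for Stochastic Approximations

Let $\Psi=\frac1N\sum_i\Psi_i$. An *approximation* selects each $q_k$ as a measurable function of a seed and its earlier observations. It then observes an independent uniform index $y_{k+1}$ and the value $\Psi_{y_{k+1}}'(q_k)$.

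**Proposition 1.** *There is $c>0$ with the following property. For all small $h$, $N=2\lceil100h^{-2}\rceil$, and every approximation, there are $\Psi_i\in C^1$ such that $\Psi'$ has slopes in $[\frac12,1]$, the sampled gradients have variance at most $2$, and*
$$\mathbb P\Big(\max_{kh\le3}|q_k-q(kh)|>ch^{1/3}\Big)\ge\tfrac13 .$$

*Proof.* For small $\delta>0$, compare the gradients $q$ and $\min\{q,(q-\delta)/2\}$. Let $q^0(t)$ and $q^1(t)$ be the corresponding positions.

The function $q^0$ increases and reaches $0$ with positive speed at $t_0=4\pi/(3\sqrt3)\in(1,3)$. The momentum is then reset, and $q^0$ remains at $0$. The function $q^1$ agrees with $q^0$ until it reaches $-\delta$. It then reaches $\delta$ within time $O(\delta)$ and remains there. Hence, for an absolute constant $c_0$, we have $q^0(t)<-2\delta$ for $t\le t_0-c_0\delta$, and $(q^0(t),q^1(t))=(0,\delta)$ for $t\ge t_0+c_0\delta$.

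Take $\delta^3=h/(75c_0)$ and $k^*=\lceil(t_0+c_0\delta)/h\rceil$. The events
$$E^i:=\{|q_k-q^i(kh)|\le\delta/3\text{ for all }k\le k^*\},\qquad i=0,1,$$
are disjoint.

Suppose first that the gradient noises are independent standard Gaussians. Stop at $k^*$, or earlier at the first violation of $E^0$. Before stopping, the two gradients differ at no more than $3c_0\delta/h$ query points, and by at most $\delta$ at each. The relative entropy of the stopped observations is thus at most $3c_0\delta^3/(2h)=1/50$. Pinsker's inequality gives $\mathbb P_0(E^0)+\mathbb P_1(E^1)\le1.1$. For one of the two objectives $\Psi$, the error therefore exceeds $\delta/3$ with probability at least $0.45$.

Now use the components $\Psi(q)\pm z_iq$, $1\le i\le N/2$, with independent standard Gaussians $z_i$. The noises are as above until some $z_i$ is sampled twice, which has probability at most $0.045$ within $3/h$ samples. For small $h$, the variance $\frac2N\sum z_i^2$ exceeds $2$ with probability at most $0.05$. Since $0.45-0.045-0.05>\frac13$, some realization of the $z_i$ has the required properties. ∎

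## References

[1] M. F. Crisafulli and A. R. Teel, "Two-timescale asymptotic simulations of hybrid inclusions with applications to stochastic hybrid optimization," arXiv:2604.03415, 2026.

[2] R. K. Goebel and A. R. Teel, "Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems," arXiv:2604.08807, 2026.

[3] V. S. Borkar, "Stochastic approximation with two time scales," *Systems Control Lett.*, vol. 29, pp. 291–294, 1997.

[4] T. T. Doan, "Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance," arXiv:2011.01868, 2020.

[5] Y. Han, X. Li, and Z. Zhang, "Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation," arXiv:2401.03893, 2024.

[6] D. Sarkar and V. Aggarwal, "Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it," arXiv:2606.14488, 2026.

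[7] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, pp. 1–68, 1999.

[8] P.-L. Chow, R. Khasminskii, and R. Liptser, "Tracking of signal and its derivatives in Gaussian white noise," *Stochastic Process. Appl.*, vol. 69, pp. 259–273, 1997.

[9] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.

[10] A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Teor. Veroyatnost. i Primenen.*, vol. 38, pp. 875–882, 1993.

[11] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probab. Theory Related Fields*, vol. 99, pp. 145–170, 1994.

[12] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] R. Castro, R. Willett, and R. Nowak, "Faster rates in regression via active learning," *Adv. Neural Inf. Process. Syst.*, vol. 18, 2005.

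[14] D. Richeson and J. Wiseman, "Chain recurrence rates and topological entropy," *Topology Appl.*, vol. 156, pp. 251–261, 2008.

[15] J. H. Le and A. R. Teel, "Hybrid heavy-ball systems: Reset methods for optimization with uncertainty," *Proc. American Control Conf.*, 2021.

[16] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

## Appendix

The two lemmas concern the test systems. Write $x_k=(s_k,z_k,a_k)$. Given witnesses for $\phi$, call a jump a wrap or a flip according to its witness. A *lap* is the part of $\phi$ from the end of one wrap to the start of the next. The witness of a point is that of the step which starts there.

**Lemma A.1.** *Let $e$ be nonincreasing and put $\eta_n:=10(e_n+h_n)$. Let $\phi$ have accuracy $(e,r)$ from an index $k_0$ with $\eta_{k_0}\le1/100$. After $k_0$, every time interval of length $2$ contains a wrap. A lap starting at index $n$ has the following properties.*

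*(i) Its duration is within $\eta_n$ of $1$. At each of its points $(k,j)$, the $s$-components of $\phi$ and of the witness are within $\eta_n$ of $\tau_k-\tau_n$. In particular, consecutive values of $s_k$ in the lap differ by at most $3\eta_n$.*

*(ii) Suppose $\eta_n\le\eta\le\delta_\nu/100$. Then the $z$-components of its witnesses lie in one cube $Q$ of level $\nu$, and those of its points lie in $\tilde Q$. The cube of the next lap is the successor of $Q$ under $\Gamma$.*

*(iii) Suppose also that $r_i<L'\delta_\nu-5L\eta$ throughout the lap. If $R$ is a box over $Q$, and $x_k$ belongs to the lap and satisfies $|s_k-s_R|\le3\eta$, then $a_k\alpha_R>0$.*

*Proof.* Consider a stretch without wraps that starts at index $n\ge k_0$. By Definition 3, the change in $s$ equals the elapsed time up to an error $2e_n$ over times at most $1$, and hence up to $6e_n$ over times at most $2$. Initially $s\ge-e_n$, and a flow step requires $s\le1+e_n$. So the stretch lasts at most $1+8e_n+h_n$. A lap starts with $|s|\le e_n$ and ends at a witness with $s\ge1$. This proves the first claim and (i).

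Within a lap, the $z$-components of consecutive witnesses differ by at most $3e_n$, whereas distinct cubes of level $\nu$ are at least $2\delta_\nu$ apart. The first witness of the next lap is within $2e_n$ of $(0,\Gamma z,-1)$, where $z$ comes from the last witness of this lap. This proves (ii).

For (iii), (4) gives $\theta(s_R,z)=\alpha_RL'\delta_\nu$ for all $z\in Q$. The witness of $x_k$ has $|s-s_R|\le4\eta$, so it satisfies $\alpha_R\xi>0$. Membership in $C$ forces its mode to be $\alpha_R$, except in case (b) with $\alpha_R=-1$.

In that case, every earlier witness in the lap has $s\le s_R+5\eta$ by (i). Since $\theta$ is nondecreasing in $s$ on $[0,\frac58]$, each of them has $\xi<0$. The lap starts in mode $-1$, so no flip can have occurred, and the mode is still $-1$. Finally, $a_k$ is within $e_n<1$ of the mode of its witness. ∎

For each box, define
$$S_R(k):=\sigma^{-2}\sum_{i<k}g_R(u_i)\big(Y_{i+1}-\theta^\circ(u_i)\big).$$

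**Lemma A.2.** *Consider any simulator and any bounded stopping time $T$. Given $\mathcal F_T$, the signs are independent, and each value of $\alpha_R$ has probability at least $1/(4\cosh^2S_R(T))$. If, on every sample path, at most $N$ of $u_0,\dots,u_{T-1}$ lie in boxes of level $\nu$, then*
$$\mathbb E\sum_{R\text{ of level }\nu}\log\cosh S_R(T)\le2NL^2\delta_\nu^2/\sigma^2.$$

*Proof.* Since the boxes are disjoint, the likelihood is proportional, as a function of the signs, to $\prod_R\exp(\alpha_RS_R(T))$. The posterior is therefore a product, with weights $e^{\pm S_R}/(2\cosh S_R)\ge1/(4\cosh^2S_R)$.

A query in $R$ changes only $S_R$. It adds $\gamma^2\alpha_R+\gamma W$, where $0\le\gamma\le L\delta_\nu/\sigma$ and $W$ is a fresh standard Gaussian. The first two derivatives of $\log\cosh$ are bounded by $1$, so the expected increase is at most $\frac32\gamma^2$. Sum over the queries. ∎

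### Proof of Theorem 1

Write $\gamma_k:=h_{f,k}$, which is a constant multiple of $k^{-2b/3}(\log k)^{-1/3}$ for $k\ge2$, and $\theta_k:=\theta(u_k)$. Jumps preserve the signal, so $|\theta_k-\theta_{k-1}|\le Lh_k$. Fix $0<\eta<b/8$ and let $n_k:=\lceil k^\eta/\gamma_k\rceil=o(k)$.

*Error decomposition.* Put $\Pi^i_{t,k}:=\prod_{u=t+1}^k(1-i\gamma_u)$. These products are $O(e^{-k^\eta})$ for $t\le k-n_k$. Iterating (1) gives
$$\xi_k-\theta_k=\sigma\Xi_k-\sum_{t=1}^k\psi_{t,k}(\theta_t-\theta_{t-1})+O(e^{-k^\eta}),\tag{6}$$
where
$$\psi_{t,k}:=\sum_iv_i\Pi^i_{t,k},\qquad \Xi_k:=\sum_{t=1}^k\gamma_t\Big(\sum_iiv_i\Pi^i_{t,k}\Big)W_t.$$
For $k-n_k<t\le k$, the ratios $\gamma_t/\gamma_k$ and $h_t/h_k$ tend to $1$ uniformly, and $0\le\Pi^i_{t,k}\le e^{-(k-t)\gamma_k}$ for large $k$. Dominated convergence of Riemann sums yields
$$\sum_th_t|\psi_{t,k}|=(A+o(1))\varepsilon_k,\qquad \sum_th_t\psi_{t,k}=\Big(\int_0^\infty\psi+o(1)\Big)\varepsilon_k.\tag{7}$$
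Likewise, $\Xi_k$ has independent centered Gaussian coordinates of variance $(V+o(1))\gamma_k$. By the Borel–Cantelli lemma, $\Xi_k=O(\sqrt{\gamma_k\log k})=O(\lambda_k)$ almost surely. In both cases, the plugged-in estimate is thus within $O(\lambda_k)$ of $\theta_k$.

*Lag.* In case (a), the sum in (6) has norm at most $(L'A+o(1))\varepsilon_k$.

In case (b), if (2) and $\theta_k$ have the same sign, then $\xi=\theta_k$ can be used in the witnesses. Only indices with $\theta_k=O(\lambda_k)$ remain. Once $h_k$ is small, each visit to the band $|\theta|\le\theta^*$ stays in one of $U_\pm$ and is monotone. A later visit that reaches the middle half of the band therefore crosses the whole band, which takes time at least $\theta^*/L$.

A large remaining index $k$ lies in such a crossing, and so do the preceding $n_k$ indices. Suppose that the crossing is upward, the other direction being symmetric. At its start $\xi_t\le-\sqrt{\lambda_t}$, and from then until $k$ we have $\xi_t<\sqrt{\lambda_t}$. Hence $\varsigma_k=1$. During the crossing,
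$$\big|\theta_t-\theta_{t-1}-\tfrac{L+\ell}2h_t\big|\le L'h_t.$$
By (7), the lag left after the correction in (2) is again at most $(L'A+o(1))\varepsilon_k$.

*Noise.* Define a grid by $k_{j+1}:=k_j+\lceil k_j^{-\eta}/\gamma_{k_j}\rceil$, starting at a large index. Let $\bar\Xi_k$ consist of the terms of $\Xi_k$ with $t>k-n_k$. For $k_j\le k<k_{j+1}$, the Gaussian vector $\Xi_k-\bar\Xi_{k_j}$ has variance $O(k^{-\eta}\gamma_k)$. It is therefore almost surely $o(\lambda_k)$.

In case (a), call every grid point *relevant*. In case (b), call a grid point $k$ relevant if $|\theta_{k-n_k}|\le k^{2\eta}\lambda_k$. The grid point preceding a large remaining index is relevant. Relevance of $k$ is $\mathcal F_{k-n_k}$-measurable, and so is independent of $\bar\Xi_k$.

The number of relevant points in $[K,2K]$ has a deterministic bound $O(K^{\mu+3\eta})$. In case (a), this follows from the grid spacing. In case (b), there are $O(K^{1-b})$ crossings. Relevance implies $|\theta_k|\le2k^{2\eta}\lambda_k$ for large $k$, which holds at $O(K^{3\eta})$ grid points of each crossing.

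The event $|\bar\Xi_k|^2>2(\mu+4\eta)V\gamma_k\log k$ has probability $k^{-\mu-4\eta+o(1)}$. Summing over dyadic $K$, the expected number of relevant points at which it occurs is finite.

*Conclusion.* Let $\eta\to0$ along a sequence. Almost surely, the error at the indices under consideration is at most
$$(1+o(1))\Big(L'A\varepsilon_k+\sigma\sqrt{2\mu V\gamma_k\log k}\Big)=(1+o(1))\big(\tfrac13+\tfrac23\big)\kappa(v)\lambda_k.$$
This proves (a) and (b).

For $N=1$, we have $A=1$ and $V=\frac12$. For $\psi^*(t):=(1-t)_+^2$, we have $AV=\frac13\cdot\frac43=\frac49$. By the Weierstrass theorem, $e^t\dot\psi^*(t)$ is a uniform limit on $[0,\infty)$ of polynomials in $e^{-t}$. Multiply these by $e^{-t}$, integrate from infinity, and normalize to $\psi(0)=1$. This gives weights with $\kappa(v)\to1$.

Conversely, integrating $\psi(t)=1+\int_0^t\dot\psi$ over $[0,3A]$ and using the Cauchy–Schwarz inequality gives $2A\le(9A^3V)^{1/2}$. Hence $\kappa(v)\ge1$ for all $v$. ∎

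### Proof of Theorem 2

The hypothesis implies $d\ge2$. Replacing $e_k$ by $\sup_{i\ge k}e_i$, we may assume that $e$ is nonincreasing.

Put $\zeta:=1/(\nu+3)$, and let $E_\nu$ be the event that $\phi$ has accuracy $(e,(1-3\zeta)\lambda)$ from index $\nu$. These events increase with $\nu$, and their union contains the event to be excluded. It suffices to choose $\delta_\nu$, given the earlier scales, so that $E_\nu$ has outer probability at most $1/\nu$ for every on-path simulator and all later scales.

We choose a small $\beta>0$ and then a large integer $K$. Set
$$K_0:=\lceil\beta K\rceil,\quad K_1:=\lfloor(1+\zeta)K\rfloor,\quad \delta:=\delta_\nu:=\frac{(1-\zeta)\lambda_{K_1}}{L'},\quad\eta:=\eta_{\lfloor K_0/2\rfloor}.$$
Limits are taken as $K\to\infty$, so $\eta=o(\delta)$. Constants may depend on $\nu$ and the earlier scales, but not on $\beta$, $K$ or the simulator.

*Step 1: many distinct boxes must be crossed.* Work on $E_\nu$. A lap near index $k$ has $O(k^b)=o(k)$ flow steps. Thus Lemma A.1(ii) applies to all laps meeting $[K_0,2K]$. There are $O(K^{1-b})$ of them, whereas
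$$B_\nu\ge c\delta^{1-d}=K^{b(d-1)/3-o(1)}.$$
Since $b(d+2)>3$, these laps have distinct cubes. An on-path query in such a lap can lie in a box of level $\nu$ only if the box is over the cube of that lap.

On laps meeting $[K,K_1]$, we have $(1-3\zeta)\lambda_i\le(1-2\zeta)\lambda_{K_1}<L'\delta-5L\eta$. So Lemma A.1(iii) applies to them.

Call a box of level $\nu$ *due* if it is over the cube of a lap contained in $[K,K_1)$. By (3), at least $2M$ boxes are due, where
$$M:=\lceil cK^{1-b}|\Sigma_\nu|\rceil=K^{\mu+o(1)}$$
for a suitable $c>0$.

*Step 2: few boxes are known in advance.* Let $N:=\lceil\beta^{1/2}K\delta|\Sigma_\nu|\rceil$. We claim that for small $\beta$, on $E_\nu$, fewer than $N$ queries before $K_0$ lie in boxes of level $\nu$.

In case (a), this follows from $\delta|\Sigma_\nu|\to\frac16$. In case (b), Lemma A.1(i) shows that a lap starting at $n$ has $|s_k-\frac12|<\delta$ for a fraction $O(\delta+\eta_n)$ of its flow steps. Also $\eta_n=O(\lambda_n)$, and the first lap starts at a bounded index. The number of such queries is therefore
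$$O\Big(\sum_{k\le2K_0}(\delta+\lambda_k)\Big)=O(\beta^{1-b/3}K\delta),$$
which is less than $N$ for small $\beta$.

Let $T$ be the smaller of $K_0$ and the first time by which $N$ such queries have been made. Then $T=K_0$ on $E_\nu$. Call a box *exposed at $k$* if $\cosh S_R(k)>K^{\mu\zeta/4}$. By Lemma A.2 and Markov's inequality, more than $M$ boxes of level $\nu$ are exposed at $T$ with probability
$$O\Big(\frac{N\delta^2}{M\log K}\Big)=O\Big(\frac{\beta^{1/2}K^b\delta^3}{\log K}\Big)=O(\beta^{1/2}).\tag{8}$$
Fix $\beta$ so that this is at most $1/(2\nu)$.

*Step 3: a sequence of trials is unlikely to be won.* The following construction is made on every sample path. Let $I:=2\mu(1-\zeta)\log K$. A *trial* of a box $R$ of level $\nu$ starts at $n\in[K,K_1)$ if:

- all earlier trials stopped before $n$;
- $R$ has not been tried and is not exposed at $n$;
- $u_n\in R$ and $s_n<s_R$.

The trial stops at the first $k\ge n$ such that
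$$s_k\ge s_R,\qquad\text{or}\qquad\sum_{i=n}^kg_R(u_i)^2>\sigma^2I,\qquad\text{or}\qquad k=2K.$$
Both $n$ and $k$ are stopping times, because $x_k$ and $u_k$ are $\mathcal F_k$-measurable. The trial is *won* if $a_k\alpha_R>0$, and *lost* otherwise.

Condition on $\mathcal F_n$ and on all signs except $\alpha_R$. This determines the outcomes of the earlier trials. Let $\mathbb P_\pm$ and $\mathbb P_0$ be the laws of $Y_{n+1},\dots,Y_k$ when the coefficient of $g_R$ is $\pm1$ and $0$. Then
$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=e^{\pm\Delta-J/2},\qquad \Delta:=S_R(k)-S_R(n),\qquad J:=\sigma^{-2}\sum_{i=n}^{k-1}g_R(u_i)^2\le I.$$
Under $\mathbb P_0$, $\Delta$ is the value of a stopped martingale, and $\mathbb E_0\Delta^2=\mathbb E_0J\le I$. No value of $a_k$ wins for both signs. Jensen's inequality therefore gives
$$\mathbb P_+(\text{lost})+\mathbb P_-(\text{lost})\ge\mathbb E_0e^{-|\Delta|-J/2}\ge e^{-\sqrt I-I/2}.$$

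The box is not exposed at $n$. By Lemma A.2, the conditional probability of losing is thus at least
$$p:=\tfrac14K^{-\mu\zeta/2}e^{-\sqrt I-I/2}=K^{-\mu+\mu\zeta/2-o(1)}.$$
Consequently,
$$\mathbb P(\text{at least $M$ trials start and the first $M$ are won})\le(1-p)^M\to0.\tag{9}$$

*Step 4: an accurate simulator wins the trials.* Work on $E_\nu$, and consider a trial of $R$ starting at $n$. By Step 1, $R$ is over the cube of the current lap. By Lemma A.1(i), this lap contains a first $k>n$ with $s_k\ge s_R$. It satisfies $s_k\le s_R+3\eta$ and $k\le(1+o(1))K_1<2K$.

For $n\le i\le k$, the same lemma gives $s_R-s_i\ge(k-i)h_k-5\eta$. By (4),
$$
\begin{aligned}
\sum_{i=n}^kg_R(u_i)^2&\le L'^2\sum_{t\ge0}(\delta+5\eta-th_k)_+^2\le(1+o(1))\frac{L'^2\delta^3}{3h_{K_1}}\\
&=(1+o(1))\,2\mu(1-\zeta)^3\sigma^2\log K<\sigma^2I.
\end{aligned}
$$
The trial therefore stops at $k$, and it is won by Lemma A.1(iii).

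Now let $R$ be due and not exposed at $K_0$. Let $n$ be the first index in its lap with $s_n>s_R-\delta$. Then $u_n\in R$ and $s_n<s_R$. By Step 1, no query with index in $[K_0,n)$ lies in $R$, so $R$ is untried and not exposed at $n$.

Trials from earlier laps have stopped. An earlier trial in the same lap concerns a box $R'$ with $s_{R'}\le s_R-3\delta\le s_{n-1}$, so it has also stopped. Hence a trial of $R$ starts at $n$.

On $E_\nu$, therefore, either more than $M$ boxes are exposed at $T$, or at least $M$ trials start and all are won. By (8) and (9), $E_\nu$ has outer probability at most $1/\nu$ for large $K$. ∎

### Proof of Theorem 3

*Upper bound.* If $b(d+2)>3$, use Theorem 1. Otherwise, for $2^i\le k<2^{i+1}$, put $\delta:=(i2^{-i})^{1/(d+2)}$ and query in rotation the $O(\delta^{-d})$ points of a $\delta$-net of $PX$.

For large $i$, each point receives at least $ci\delta^{-2}$ samples. For a suitable $c'$, all sample means are then within $c'\delta$ of the true values, except with probability $O(2^{-i})$. During the next dyadic block, plug in the sample mean at a net point nearest to the current output. The Borel–Cantelli lemma gives the claim.

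*Lower bound.* We may assume that $e:=r$ is nonincreasing. Let $E_\nu$ be the event that $\phi$ has accuracy $(r,r)$ from index $\nu$. As before, it suffices to make its outer probability at most $1/\nu$, and we use the same conventions for constants.

Choose a small $\beta$ and then a large $K$. Set $\delta:=\delta_\nu:=\beta\varrho_K$ and $\eta:=\eta_K$. Since $b(d+2)>1$, we have $\eta=o(\delta)$.

Say that an index $k\in[2K,3K)$ *tests* a box $R$ over a cube $Q$ of level $\nu$ if $|s_k-s_R|\le3\eta$ and $z_k\in\tilde Q$. The test is *correct* if $a_k\alpha_R>0$. On $E_\nu$, all tests are correct by Lemma A.1. Moreover, each lap contained in $[2K,3K)$ tests every box over its cube. By (3), the number of tested boxes is at least
$$M:=\big\lceil c\min\{K^{1-b}\delta^{-1},\ \delta^{-d}\}\big\rceil,$$
and $\log M\ge c'\log K$.

By Lemma A.2, the sum of $\log\cosh S_R(3K)$ over the boxes of level $\nu$ exceeds $\frac18M\log M$ with probability
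$$O\Big(\frac{K\delta^2}{M\log K}\Big)=O\Big(\frac{\max\{K^b\delta^3,\ K\delta^{d+2}\}}{\log K}\Big)=O(\beta^3).$$

Suppose that the sum does not exceed this value and that at least $M$ boxes are tested. Then at least $M/2$ tested boxes have $\cosh S_R(3K)\le M^{1/4}$. The tested boxes and the values $a_k$ are $\mathcal F_{3K}$-measurable. By the conditional independence in Lemma A.2, all tests are correct with conditional probability at most
$$\big(1-\tfrac14M^{-1/2}\big)^{M/2}\le e^{-\sqrt M/8}.$$
The outer probability of $E_\nu$ is thus at most $O(\beta^3)+e^{-\sqrt M/8}$. This is at most $1/\nu$ for small $\beta$ and large $K$. ∎
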